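# Line Planning on All Lines: How Many Lines Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every simple path of a public transport network may be operated as a line, no line pool limits the size of a line plan. We determine how many different lines a cheap plan needs in the worst case. On networks with $m$ edges, coming within a factor $1+\varepsilon$ of the minimal cost, for $0\le\varepsilon\le1/2$, takes $\Theta(m\min\{1/\varepsilon,\log m\})$ lines. Without upper frequency bounds, it takes $\Theta(m\log\min\{1/\varepsilon,m\})$ lines. Both lower bounds hold for maximum degree three. For optimal plans we also find the leading constant: on networks with $n$ vertices, where $m/n\to\infty$ and $m\le\gamma n^2$ for a small constant $\gamma$, the worst case is $(\frac12+o(1))\,m\log_2 n$ lines. The upper bounds are existence results, not efficient algorithms.

## 1 Introduction

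A *line concept* specifies which paths of a public transport network are served, and how often. It should be cheap to operate, and it should consist of few different lines. Classically, the lines come from a pool that is part of the input, so the pool bounds their number. Heinrich, Schiewe and Seebach [13] study the *line planning on all lines problem* (LPAL), in which every simple path is available. Their first open question is whether (LPAL) is in NP, the obstacle being that optimal line concepts might be very large. In this paper, we determine how large optimal and nearly optimal line concepts have to be.

A natural guess is that about $m$ lines suffice on a network with $m$ edges. Indeed, the linear programming relaxation has an optimal solution with at most $m$ lines, and an integral flow in an acyclic digraph decomposes into at most $m$ paths. We show that the guess is wrong.

**Literature review.** Line planning with a pool is surveyed in [18], and lines are produced by column generation in [5]. The problem (LPAL) is NP-hard and hard to approximate [13]. It is fixed-parameter tractable with respect to treewidth, maximum degree and maximum frequency combined [14]. We know of no earlier instances of (LPAL) that need a number of lines superlinear in $m$.

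The number of lines is the support size of a solution to an integer program. The support bound of Eisenbrand and Shmonin [9] implies that $O(m\log m)$ lines suffice for optimality, so membership in NP follows from known results. The bound was sharpened in [1, 4]. The lower bounds given there use large matrix entries, whereas our columns are incidence vectors of paths. Moreover, we cannot choose the columns, because *all* paths are allowed. Kuhlmann, Oertel and Weismantel [16] study sparse integer solutions that satisfy the equations approximately, and obtain errors that decrease exponentially with the support size. In our setting only the cost is approximated, and the frequency restrictions must hold exactly.

Our constructions use three classical tools:

- coin-weighing matrices [7, 17], which were applied to running-time lower bounds for integer programs in [15];
- paths with forbidden pairs [11];
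- the exclusive-or gadget of Garey, Johnson and Tarjan [12].

**Our contribution.** We construct graphs of maximum degree three on which $\Omega(m\log m)$ lines are needed, even if the optimum may be exceeded by a small constant times $m$ vehicle trips. This is tight in both respects. Using Alon's necklace splitting theorem [2], we show that $m$ extra trips always allow a line concept with $3m$ lines. Together, these results give the trade-off between cost and number of lines up to constant factors.

Without upper frequency bounds, the dependence on the accuracy drops from $1/\varepsilon$ to $\log(1/\varepsilon)$. A second construction gives the leading constant for optimal line concepts. Table 1 collects the results.

| line concept | restriction | lines needed in the worst case |
|---|---|---|
| cost at most $(1+\varepsilon)\mathrm{OPT}$ | none | $\Theta(m\min\{1/\varepsilon,\log m\})$ (Theorem 12) |
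| cost at most $(1+\varepsilon)\mathrm{OPT}$ | $f^{\max}\equiv\infty$ | $\Theta(m\log\min\{1/\varepsilon,m\})$ (Theorem 14) |
| optimal | $c_{\rm fix}/d_{\rm fix}=\kappa\ge2$ | $\Theta(m\min\{\kappa,\log m\})$ (Corollary 13) |
| optimal | $m/n\to\infty$, $m\le\gamma n^2$ | $(\frac12+o(1))\,m\log_2 n$ (Corollary 10) |

*Table 1: Size of line concepts for at most $n$ vertices, at most $m$ edges and $0\le\varepsilon\le 1/2$.*

**Outline.** Section 2 fixes the notation. Sections 3 and 4 contain the lower bounds for nearly optimal and for optimal line concepts. The matching upper bounds follow in Section 5. Section 6 treats the case $f^{\max}\equiv\infty$.

## 2 Preliminaries

**Graph theory.** Graphs are finite and simple, and need not be connected. A graph is *subcubic* if all degrees are at most three. Paths are simple, and $\chi_P$ is the incidence vector of the edge set of a path $P$.

**Counting.** Logarithms are binary, and $1/0=\infty$. We use two standard facts, see [8]. First, $\sum_{i\le\rho N}\binom Ni\le2^{h(\rho)N}$ for $\rho\le1/2$, where $h$ is the binary entropy function. Here $h(1/20)<0.29$ and $h(1/4)<0.82$. Second, an integer random variable with variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$.

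**Line planning.** We use the model of [13]. An instance $I=(G,d_{\rm fix},c_{\rm fix},c,f^{\min},f^{\max})$ consists of

- a graph $G=(V,E)$,
- non-negative costs $d_{\rm fix}$, $c_{\rm fix}$ and $c_e$ for $e\in E$, and
- integer bounds $0\le f_e^{\min}\le f_e^{\max}$ for $e\in E$, where $f_e^{\max}=\infty$ is allowed.

A *line* is a path with at least one edge. A *line concept* $(\mathcal L,f)$ is a set of lines with positive integer frequencies $f_\ell$, and its *size* is $|\mathcal L|$. We regard a line $\ell$ as $f_\ell$ identical *trips*. The number of trips is $T=\sum_\ell f_\ell$, and the *load* is $F=\sum_\ell f_\ell\chi_\ell$. The line concept is *feasible* if $f^{\min}\le F\le f^{\max}$. Its cost is

$$d_{\rm fix}|\mathcal L|+\operatorname{cost}_0,\qquad\text{where}\quad \operatorname{cost}_0=c_{\rm fix}T+\sum_{e\in E}c_eF_e .$$

The problem (LPAL) asks for a feasible line concept of minimal cost $\mathrm{OPT}(I)$.

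**Definition 1.** A feasible line concept is *$\varepsilon$-optimal* if its cost is at most $(1+\varepsilon)\mathrm{OPT}(I)$. The smallest size of such a line concept is denoted by $\lambda_\varepsilon(I)$.

We call $I(G,F):=(G,0,1,0,F,F)$ an *exact instance*. It asks for a line concept with load $F$ and as few trips as possible.

## 3 Lower bounds for nearly optimal line concepts

**Theorem 2.** *There are constants $C\ge1$ and $\delta>0$ with the following property. For every integer $r\ge1$ there is an exact instance $J_r$ on a subcubic graph with at most $C2^r$ edges such that $\mathrm{OPT}(J_r)\le r2^{r-1}$, and every feasible line concept of cost at most $\mathrm{OPT}(J_r)+\delta2^r$ has more than $r2^{r-1}/20$ lines.*

**Intuition.** We build a graph with $O(2^r)$ edges and $N=r2^{r-1}$ special paths whose $2^N$ subsets have pairwise different loads. For any of these loads, a line concept with $t$ surplus trips consists of special paths and a remainder that can be described with $O(tr)$ bits. A small and cheap line concept therefore has a description of fewer than $N$ bits. Hence not all $2^N$ loads can have one.

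We start with the coin-weighing system, a polynomial form of the constructions in [7, 17], see also [6]. Let $\Sigma_r$ be the set of pairs $(a,b)$, where $a\subseteq\{1,\dots,r\}$ and $b$ consists of the $j$ smallest elements of $a$ for some $1\le j\le|a|$. Then $|\Sigma_r|=\sum_a|a|=r2^{r-1}$. For $u\in\{0,1\}^r$ define

$$\varphi_{a,b}(u)=\prod_{i\in a\setminus b}u_i\cdot\frac{1+\prod_{i\in b}(2u_i-1)}2\in\{0,1\}.$$

Note that $\varphi_{a,b}(1,\dots,1)=1$. For $z\in\mathbb Z^{\Sigma_r}$, let $\Phi z$ be the function $\sum z_{a,b}\varphi_{a,b}$ on $\{0,1\}^r$.

Part (a) of the next lemma is the classical coin-weighing property. Part (b), needed only in Section 4, combines it with the binary expansion argument behind the lower bound in [4].

**Lemma 3.**

*(a) The map $\Phi$ is injective on $\{0,1\}^{\Sigma_r}$.*

*(b) Let $z^1,\dots,z^M\in\mathbb Z_{\ge0}^{\Sigma_r}$ satisfy $\Phi z^\mu=\Phi\mathbf 1$ for all $\mu$, and*
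$$\sum_{\mu=1}^M\ \sum_{(a,b):\,|a|=k}z^\mu_{a,b}=Mk\binom rk\qquad\text{for }k=1,\dots,r.$$
*Then $z^\mu=\mathbf 1$ for all $\mu$.*

*Proof.* A function on $\{0,1\}^r$ has a unique representation as a multilinear polynomial. The polynomial $\varphi_{a,b}$ contains only variables from $a$, and its coefficient of $\prod_{i\in a}u_i$ is $2^{|b|-1}$. Suppose that $\Phi z=\Phi z'$ and that $z,z'$ agree on all pairs with $|a|>k$. Comparing coefficients gives

$$\sum_b2^{|b|-1}z_{a,b}=\sum_b2^{|b|-1}z'_{a,b}\qquad\text{whenever }|a|=k. \tag{1}$$

Both parts now follow by downward induction on $k$. For (a), use the uniqueness of binary expansions.

For (b), take $z=z^\mu$ and $z'=\mathbf 1$. Then (1) writes $2^k-1$ as a sum of $\sum_bz^\mu_{a,b}$ powers of two. Merging two equal powers shortens such a sum. So the sum has at least $k$ terms, with equality only for the binary expansion. The hypothesis forces equality for all $\mu$ and all $a$ of size $k$. ∎

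Next we need a way to restrict the paths that a line concept can use.

**Definition 4.** A *restricted graph* is a graph $H$ with two *terminals* of degree one and a family of pairwise disjoint *forbidden pairs* of edges. A path is *admissible* if it contains at most one edge of each forbidden pair. A *route* is an admissible path between the terminals.

We turn a restricted graph $H$ into an ordinary graph $\hat H$ with the gadget of [12]. For each forbidden pair $\{v_0v_5,w_0w_5\}$, subdivide both edges four times and add four *rungs* $v_iw_i$:

```
v0 -- v1 -- v2 -- v3 -- v4 -- v5
      |     |     |     |
w0 -- w1 -- w2 -- w3 -- w4 -- w5
```

The eight new vertices form a *ladder*, which is attached by four *connecting edges*. If $H$ is subcubic, then so is $\hat H$.

The *lift* $\hat P$ of an admissible path $P$ arises by replacing each edge $v_0v_5$ with the zigzag $v_0v_1w_1w_2v_2v_3w_3w_4v_4v_5$, and each edge $w_0w_5$ with the mirror image. It is a path in $\hat H$.

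A line in $\hat H$ need not be a lift. However, each surplus trip pays for only a constant number of deviations.

**Lemma 5.** *Let $\mathcal R$ be a set of routes of $H$ and let $F=\sum_{P\in\mathcal R}\chi_{\hat P}$. Consider a line concept in $\hat H$ with load $F$ and $|\mathcal R|+t$ trips. Then $t\ge0$. The edges of the trips that are not lifts of routes can be partitioned into at most $68t$ paths in total, each of which is a single edge or the lift of an admissible path.*

*In particular, $\mathrm{OPT}(I(\hat H,F))=|\mathcal R|$, and optimal line concepts use only lifts of routes.*

*Proof.* Exactly $|\mathcal R|$ trips end at each terminal. So there are exactly $2t$ other trip ends, and $t\ge0$.

Fix a ladder. Let $k$ be the number of routes in $\mathcal R$ that use an edge of its pair, and let $\eta$ be the number of trip ends in it. A *visit* is a maximal subpath of a trip inside the ladder, possibly a single vertex. On each of its two sides, a visit is bounded by a connecting edge or by a trip end. The connecting edges have total load $2k$, so there are $k+\eta/2$ visits. The rungs have total load $4k$, and therefore

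$$\sum_{\text{visits}}(4-\text{number of rungs in the visit})=2\eta .$$

Call a visit *proper* if it contains all four rungs and no trip end. Then at most $3\eta$ visits to this ladder are improper. Over all ladders, at most $6t$ visits are improper.

In a proper visit, each ladder vertex is incident with its rung and exactly one more edge of the trip. On the upper side, the trip thus uses either $v_0v_1,v_2v_3,v_4v_5$ or $v_1v_2,v_3v_4$. The same holds for the lower side, and equal choices on both sides would close a cycle. Hence the trip follows one of the two zigzags. It occupies all eight vertices, so it cannot visit the ladder again.

Consequently, a trip without improper visits is the lift of an admissible path. If both its ends are terminals, it is the lift of a route. This leaves at most $6t+2t=8t$ trips. Delete the vertices of their improper visits. This removes at most $9\cdot6t$ edges and leaves at most $8t+6t$ paths. These paths end in $V(H)$ and have only proper visits, so they are lifts of admissible paths or single vertices. Finally, $54t+14t=68t$. ∎

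Restricted graphs can simulate circuits. A *circuit* is a sequence of gates. Each gate is an input gate or a Boolean function of at most two earlier gates, to which it is joined by *wires*. One gate is the *test gate*, and an input $\sigma$ is *accepted* if this gate has value 1. We write $g(\sigma)$ for the value of gate $g$. The *width* is the maximum, over all $i$, of the number of wires between the first $i$ gates and the remaining gates.

**Lemma 6.** *Consider a circuit with $s$ gates, $k$ of them input gates, that has width $\omega$ and accepts some input. There is a subcubic restricted graph $H$ with $O(s)$ vertices and edges such that:*

*(a) The routes of $H$ correspond bijectively to the accepted inputs. We write $P_\sigma$ for the route of $\sigma$.*

*(b) For each gate $g$ there is a set $E_g$ of edges outside the forbidden pairs such that every $P_\sigma$ contains exactly $g(\sigma)$ edges of $E_g$.*

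*(c) The graph $H$ has $O(s^22^{\omega+k})$ admissible paths.*

*Proof.* Each gate gets at most four *branches*. An input gate has one branch of value 0 and one of value 1. Any other gate has one branch for each assignment to its arguments. This branch *assumes* the assignment, and its value is the result of the gate. For the test gate we omit the branches of value 0. A branch of $g$ *conflicts* with each later branch that assumes the opposite value for $g$. There are $O(s)$ conflicts.

The *block* of a gate $g$ with $j$ branches consists of two paths $g_1^-\dots g_j^-$ and $g_1^+\dots g_j^+$, together with a path from $g_i^-$ to $g_i^+$ for the $i$-th branch. This path has one edge for each conflict of the branch and one further edge. The two edges belonging to a conflict form a forbidden pair. The further edges of the branches of value 1 form $E_g$.

We call $g_1^-$ the entry and $g_1^+$ the exit of the block. Join each exit to the next entry by an edge, and attach the terminals to the first entry and the last exit.

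A path from entry to exit uses both or neither of $g_i^-g_{i+1}^-$ and $g_i^+g_{i+1}^+$, since these edges form a cut. So there are exactly $j$ such paths, and each contains exactly one branch. A path between the terminals thus selects one branch per gate. It is admissible if and only if all assumptions are correct, that is, if it describes an accepting computation. This proves (a) and (b).

For (c), fix the two ends of the path in one of $O(s^2)$ ways. Each block is a subdivision of a graph of bounded size, and the blocks are joined by bridges. Hence there are $O(1)$ choices inside the blocks containing the ends. The blocks in between are traversed from entry to exit. By admissibility, their branches are determined by the values of the input gates among them and by the values assumed on the wires that enter this interval of gates. These are at most $k+\omega$ bits. ∎

**Lemma 7.** *There is a circuit with $2r$ input gates, $O(2^r)$ gates and width $O(r)$ that accepts exactly the pairs $(a,b)\in\Sigma_r$, given as bit vectors, and has a gate computing $\varphi_{a,b}(u)$ for every $u\in\{0,1\}^r$.*

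*Proof.* Membership in $\Sigma_r$ is tested in one scan with $O(r)$ gates and wires. For each binary string $\tau$ of length $i\le r$ we compute two bits:

- $A_\tau$ says whether $\tau_j=1$ for all $j\in a\setminus b$ with $j\le i$;
- $B_\tau$ says whether the number of $j\in b$ with $j\le i$ and $\tau_j=0$ is even.

Then $\varphi_{a,b}(u)=A_u\wedge B_u$. Both bits are 1 for the empty string. Otherwise they depend only on $a_i$, $b_i$ and the bits of the parent of $\tau$, that is, its prefix of length $i-1$.

List the strings in depth-first preorder, and give each one a group of $O(1)$ consecutive gates. The group of $\tau$ contains copies of $a_i$ and $b_i$. They are read from the previous group of length $i$, or from the input gates if there is none.

Consider a position in the group of $\tau$. For each $i$, at most two wires between copies pass it. A wire from a parent to a child passes it only if the parent is a prefix of $\tau$. All other wires passing it lie inside the group or belong to the test. So the width is $O(r)$. ∎

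*Proof of Theorem 2.* Apply Lemma 6 to the circuit of Lemma 7, and let $G=\hat H$ and $N=r2^{r-1}$. The graph $G$ is subcubic and has at most $C2^r$ edges for a constant $C$. For $S\subseteq\Sigma_r$ put
$$F^S=\sum_{\sigma\in S}\chi_{\hat P_\sigma}.$$
By Lemma 6(b), the load $F^S$ determines $\sum_{(a,b)\in S}\varphi_{a,b}(u)$ for every $u$. By Lemma 3(a), the $2^N$ loads $F^S$ are pairwise different. By Lemma 5, $\mathrm{OPT}(I(G,F^S))=|S|\le N$.

Let $\mathcal B$ consist of the zero vector and the incidence vectors of all single edges and all lifts of admissible paths. By Lemma 6(c), $|\mathcal B|\le2^{C_1r}$ for a constant $C_1$. Set $\delta=1/(400C_1)$.

Suppose that every instance $I(G,F^S)$ has a feasible line concept with at most $N/20$ lines and at most $|S|+\delta2^r$ trips. By Lemma 5,
$$F^S=\sum_{\sigma\in\Sigma_r}z_\sigma\chi_{\hat P_\sigma}+y,$$
where $y$ is a sum of at most $68\delta2^r$ vectors from $\mathcal B$, and $z$ is a non-negative integer vector with at most $N/20$ nonzero entries. The load at a terminal shows that $\sum_\sigma z_\sigma\le N$.

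There are $\binom Ni$ sequences of $i$ positive integers with sum at most $N$. So the number of choices for $z$ is at most
$$\sum_{i\le N/20}\binom Ni^2\le2^{0.58N}.$$
The number of choices for $y$ is at most $2^{68C_1\delta r2^r}=2^{0.34N}$. Hence there are at most $2^{0.92N}$ different loads $F^S$, a contradiction. Thus some $I(G,F^S)$ can be taken as $J_r$. ∎

## 4 Lower bounds for optimal line concepts

Theorem 2 loses constant factors in the counting argument and in the gadgets, and it concerns only sparse graphs. For optimal line concepts, the following explicit construction avoids these losses and extends to dense graphs.

**Theorem 8.** *There are constants $\gamma>0$ and $C'$ such that, whenever $3n\le m\le\gamma n^2$, some exact instance with at most $n$ vertices and at most $m$ edges has a unique optimal line concept, whose size is at least*
$$\tfrac12(m-2n)(\log n-\log\log n-C').$$

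**Intuition.** Almost all edges belong to large matchings, and each matching carries its own coin-weighing system. One circuit of size $O(n)$ serves all matchings, so it is too small to control their edges individually. It only selects the vertices to be matched. A convexity argument then forces the correct edges.

*Proof.* Let $p$ be a large integer, $r=\lfloor\log(p/\log p)\rfloor$ and $L=2^r$. Then $Lr\le p$. We identify $\{0,1\}^r$ with $\{0,\dots,L-1\}$.

**The dense part.** Take vertices $x_0,\dots,x_{p-1}$, $y_0,\dots,y_{p-1}$, $o$ and $o'$. The *control edges* are all edges of the five types
$$x_ix_{i+1},\quad y_iy_{i+1},\quad ox_i,\quad o'x_i,\quad o'y_i .$$
For $\alpha,\beta\in\{0,\dots,p-L\}$ with $\alpha$ divisible by $L$, consider the matching $\{x_{\alpha+u}y_{\beta+u}:0\le u<L\}$. These matchings are pairwise edge-disjoint, and there are at least $p^2/(4L)$ of them. Given $1\le M\le p^2/(4L)$, let $\mathcal M$ consist of the lexicographically first $M$ pairs $(\alpha,\beta)$. We add the edges of their matchings and call them *cross edges*.

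A *seed* is a tuple $\sigma=(\alpha,\beta,a,b)$ with $(\alpha,\beta)\in\mathcal M$ and $(a,b)\in\Sigma_r$. Write
$$U_\sigma=\{u:\varphi_{a,b}(u)=1\}=\{u_1<\dots<u_{k_\sigma}\},$$
where $k_\sigma\ge1$.

The path $Q_\sigma$ starts with $o,x_{\alpha+u_1},y_{\beta+u_1}$. It follows the $y$-path to $y_{\beta+u_2}$, crosses to $x_{\alpha+u_2}$, follows the $x$-path to $x_{\alpha+u_3}$, and so on. After $k_\sigma$ cross edges it goes to $o'$. Let $K_\sigma$ be its set of control edges.

**The circuit.** There is a circuit with $O(p)$ gates that accepts exactly the seeds, encoded in binary, and computes

- for each control edge $e$, whether $e\in K_\sigma$,
- the binary digits of $|K_\sigma|$, $k_\sigma$ and $k_\sigma(\beta-\alpha)^2$, and
- for each $j\in\{1,\dots,r\}$, whether $|a|=j$.

To see this, first compute all values $\varphi_{a,b}(u)$ by Lemma 7. For $\alpha=\beta=0$, the set $K_\sigma$ is described by five bit strings of length $L$, one per type. Their bits at position $u$ depend only on the parity of $|U_\sigma\cap[0,u]|$ and on how $u$ compares with $\min U_\sigma$ and $\max U_\sigma$. Hence they take $O(L)$ gates.

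In general, each string has to be shifted by $\alpha$ or $\beta$ within a string of length $p$. To shift by $\beta$, rotate the string cyclically by $\beta\bmod L$, which takes $r$ conditional rotations and $O(Lr)$ gates. Then repeat it periodically and erase it outside $[\beta,\beta+L)$. The required comparisons of all $i<p$ with $\beta$ take $O(p)$ gates, by a binary decoder followed by prefix disjunctions. Counting the ones among $O(L)$ bits takes $O(Lr)$ gates. Everything else has size polylogarithmic in $p$.

**The instance.** For each control edge $e$, append a gate that copies the bit "$e\in K_\sigma$". Apply Lemma 6. The gate for $e$ has exactly one branch of value 0. Lengthen this branch by a new edge, and let that edge form a forbidden pair with $e$. Identify the last terminal with $o$, and attach a new terminal to $o'$ in its place. Call the resulting restricted graph $H$.

Up to the final edge, the routes of $H$ are the paths $P_\sigma Q$, where $\sigma$ is a seed and $Q$ is an $o$-$o'$-path whose control edges lie in $K_\sigma$. Let $\mathcal R$ consist of the routes $P_\sigma Q_\sigma$ for all seeds, and let $F$ be the total load of their lifts. Our instance is $I(\hat H,F)$.

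**Uniqueness.** By Lemma 5, an optimal line concept consists of lifts of routes. We regard its trips as routes $P_\sigma Q$ in $H$, where they have the same load as $\mathcal R$. By Lemma 6(b), the value of each gate has the same sum over the trips as over $\mathcal R$. By linearity, this also holds for the three numbers computed in binary.

We now prove three inequalities for each trip $P_\sigma Q$. In each, the left side is linear in $\chi_Q$, the right side is one of the three numbers, and equality holds if $Q=Q_\sigma$. Hence both sides have the same sum over all trips, and *equality holds for every trip*.

1. The number of control edges of $Q$ is at most $|K_\sigma|$. By equality, its set of control edges is $K_\sigma$.
2. Therefore each vertex $x_{\alpha+u}$ and $y_{\beta+u}$ with $u\in U_\sigma$ is an inner vertex of $Q$ with exactly one control edge. It is also incident with a cross edge of $Q$. So the number of cross edges of $Q$ is at least $k_\sigma$. By equality, they form a perfect matching of these $2k_\sigma$ vertices.
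3. Therefore the differences $j-i$ over the cross edges $x_iy_j$ of $Q$ sum to $k_\sigma(\beta-\alpha)$. By the Cauchy–Schwarz inequality, $\sum(j-i)^2\ge k_\sigma(\beta-\alpha)^2$. By equality, all differences are $\beta-\alpha$.

Thus $Q=Q_\sigma$ for every trip. For $\mu=(\alpha,\beta)\in\mathcal M$, let $z^\mu_{a,b}$ be the number of trips with seed $(\alpha,\beta,a,b)$. The load of $x_{\alpha+u}y_{\beta+u}$ gives $\Phi z^\mu(u)=\Phi\mathbf 1(u)$. The gates for $|a|=j$ give the other hypothesis of Lemma 3(b). So every seed occurs exactly once. The optimal line concept is unique and has size $MLr/2$.

**Parameters.** For a constant $C_2\ge1$, the graph $\hat H$ has at most $C_2p$ vertices and at most $ML+C_2p$ edges. Choose $p=\lfloor n/C_2\rfloor$ and $M=\lfloor(m-n)/L\rfloor$. If $\gamma$ is small enough, then $3n\le m\le\gamma n^2$ implies that $p$ is large and that $1\le M\le p^2/(4L)$. Moreover, $ML\ge m-2n$ and $r\ge\log n-\log\log n-O(1)$. ∎

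## 5 Matching upper bounds

The first upper bound is essentially a special case of known support bounds [1, 9]. We include a proof to exhibit the constant. It combines the exchange argument of [9] with the entropy form of the coin-weighing bound of Erdős and Rényi [10].

**Lemma 9.** *Every instance $I$ with at most $n$ vertices, $n\ge4$, and $m$ edges satisfies $\lambda_0(I)\le\frac12m\log n+O(m\log\log n)$.*

*Proof.* Let $(\mathcal L,f)$ be an optimal line concept of smallest size $s$. We claim that the map $A\mapsto(|A|,\sum_{\ell\in A}\chi_\ell)$ is injective on subsets of $\mathcal L$. Otherwise, two disjoint non-empty sets $A,B$ have the same image. Subtract $\min_{\ell\in A}f_\ell$ from all frequencies in $A$ and add it to all frequencies in $B$. This preserves the load and the number of trips, and it removes a line, a contradiction.

So the image of a uniformly random subset has entropy $s$. If $k_e$ lines contain $e$, then the coordinate of $e$ has variance $k_e/4$ and entropy at most $\frac12\log(5(k_e+1))$. Since $\sum_ek_e\le sn$, subadditivity and concavity give
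$$s\le\log(s+1)+\frac m2\log\Big(5\Big(\frac{sn}m+1\Big)\Big).$$
Put $x=s/m$. Using $s+1\le(x+1)^m$, we obtain $x\le\frac12\log(5n)+\frac32\log(x+1)$. This yields first $x=O(\log n)$ and then the claim. ∎

Frequencies above $\max_ef_e^{\min}$ are never needed. So for rational costs, the decision version of (LPAL) is in NP. Theorem 8 shows how far the number of lines in such a certificate can be reduced.

**Corollary 10.** *If $m/n\to\infty$ and $m\le\gamma n^2$, then the maximum of $\lambda_0(I)$ over all instances with at most $n$ vertices and at most $m$ edges is $(\frac12+o(1))\,m\log n$. The maximum over all instances with at most $n$ vertices is $\Theta(n^2\log n)$.*

For nearly optimal line concepts, we round the linear programming relaxation. Rounding up may violate $f^{\max}$. Rounding down and filling the gaps with one-edge lines may add about $mn$ trips. Instead we use the following theorem.

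**Necklace splitting theorem** (Alon [2]). *Suppose that a sequence contains exactly $qa_i$ beads of color $i$ for $i=1,\dots,m$. Then it can be cut in at most $(q-1)m$ places so that the resulting intervals can be divided into $q$ groups, each containing exactly $a_i$ beads of color $i$ for every $i$.*

**Lemma 11.** *For every line concept with load $F$ and $T$ trips on a graph with $m$ edges, there is a line concept with load $F$, at most $T+m$ trips and at most $3m$ lines.*

*Proof.* Let $x$ be a basic optimal solution of
$$\min\Big\{\sum_\ell x_\ell:\ \sum_\ell x_\ell\chi_\ell=F,\ x\ge0\Big\},$$
where $\ell$ ranges over all lines. Then $x$ is rational, has at most $m$ nonzero entries, and satisfies $\sum x_\ell\le T$. Operate each line $\ell$ with frequency $\lfloor x_\ell\rfloor$.

Put $\rho_\ell=x_\ell-\lfloor x_\ell\rfloor$ and $\rho=\sum\rho_\ell\le m$. The remaining load $F'=\sum\rho_\ell\chi_\ell$ is integral. Let $q$ be a common denominator of the $\rho_\ell$. Write down $q\rho_\ell$ copies of the edge sequence of each line $\ell$, one copy after another. With edges as colors, this is a necklace in which $e$ occurs $qF'_e$ times.

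Split the necklace by Alon's theorem, and also cut between consecutive copies. This produces at most $q\rho+(q-1)m$ intervals, each of which is a path. Every group has load $F'$, and some group has at most $\rho+m\le2m$ intervals. Add these intervals as trips. The result has at most $3m$ lines and at most $\sum\lfloor x_\ell\rfloor+\rho+m\le T+m$ trips. ∎

**Theorem 12.** *For $m\ge2$ and $0\le\varepsilon\le1/2$, the maximum of $\lambda_\varepsilon(I)$ over all instances with at most $m$ edges is*
$$\Theta\big(m\min\{1/\varepsilon,\log m\}\big).$$
*The lower bound is attained by exact instances on subcubic graphs.*

*Proof.* After deleting isolated vertices, Lemma 9 gives the upper bound $O(m\log m)$. Next, suppose that an optimal line concept has more than $m\max\{3,1/\varepsilon\}$ lines, and apply Lemma 11 to it. The size decreases, and the cost grows by at most
$$c_{\rm fix}m\le\varepsilon c_{\rm fix}T\le\varepsilon\,\mathrm{OPT}(I).$$
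Hence $\lambda_\varepsilon(I)\le m\max\{3,1/\varepsilon\}$.

For the lower bound, let $r=\lfloor\min\{\delta/\varepsilon,\log(m/C)\}\rfloor$, with $C$ and $\delta$ from Theorem 2. If $r<1$, then $\min\{1/\varepsilon,\log m\}$ is bounded by a constant, and $m$ disjoint edges with load 1 suffice.

Otherwise, take $q=\lfloor m/(C2^r)\rfloor$ disjoint copies of $J_r$. An $\varepsilon$-optimal line concept exceeds the optimum by at most $\varepsilon qr2^{r-1}\le\frac q2\,\delta2^r$. So in at least $q/2$ copies the excess is at most $\delta2^r$. By Theorem 2, the line concept has at least $\frac q2\cdot r2^{r-1}/20=\Omega(mr)$ lines. ∎

The same bounds describe how effectively the frequency-independent cost $d_{\rm fix}$ limits the number of lines.

**Corollary 13.** *For $m\ge2$ and $\kappa\ge2$, the maximum of $\lambda_0(I)$ over all instances with at most $m$ edges and $c_{\rm fix}=\kappa d_{\rm fix}>0$ is $\Theta(m\min\{\kappa,\log m\})$.*

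*Proof.* Comparing an optimal line concept with the one from Lemma 11 gives $d_{\rm fix}|\mathcal L|\le3md_{\rm fix}+mc_{\rm fix}$. So $|\mathcal L|\le(3+\kappa)m$. With Lemma 9, this proves the upper bound.

For the lower bound, take the exact instance $I$ of Theorem 12 with $\varepsilon=1/\kappa$, and change $d_{\rm fix}$ to $\varepsilon$. Since $|\mathcal L|\le T$, every cost grows by a factor between 1 and $1+\varepsilon$. So every optimal line concept of the new instance is $\varepsilon$-optimal for $I$. ∎

## 6 Line planning without upper frequency bounds

The factor $1/\varepsilon$ in Theorem 12 is caused by the upper frequency bounds.

**Theorem 14.** *For $m\ge2$ and $0\le\varepsilon\le1/2$, the maximum of $\lambda_\varepsilon(I)$ over all instances with $f^{\max}\equiv\infty$ and at most $m$ edges is $\Theta(m\log\min\{1/\varepsilon,m\})$. The lower bound is attained on subcubic graphs.*

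For the upper bound, we repeatedly remove a constant fraction of the lines. The pigeonhole step follows Beck's partial coloring method [3].

**Lemma 15.** *Let $k\ge9$ be an integer. For every line concept with load $F$ and size $s\ge36km$, there is one with load at least $F$ and size at most $0.9s$ whose value of $\operatorname{cost}_0$ is larger by a factor of at most $1+10\cdot2^{-k}$.*

*Proof.* Put $q=2^{-k}$ and ignore the edges with $F_e=0$. For $A\subseteq\mathcal L$, let $F^A$ and $T^A$ be the load and the number of trips of the lines in $A$. The numbers $\lfloor4^kF^A_e/F_e\rfloor$ and $\lfloor4^kT^A/T\rfloor$ jointly take at most $(4^k+1)^{m+1}\le2^{6km}\le2^{s/6}$ values. So they agree on some family of at least $2^{5s/6}$ sets.

Since $h(1/4)<5/6$, two sets $A,B$ in this family differ in more than $s/4$ lines. We may assume $|A\setminus B|>s/8$. Delete the lines in $A\setminus B$ and double the frequencies in $B\setminus A$. The new load $F'=F-F^A+F^B$ and the new number of trips $T'$ satisfy $|F'_e-F_e|\le q^2F_e$ and $T'\le(1+q^2)T$.

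Now duplicate each trip independently with probability $q$. The load added to $e$ is binomially distributed with mean $\mu_e=qF'_e\ge qF_e/2\ge2q^2F_e$. The load of $e$ stays below $F_e$ only if less than $\mu_e/2$ is added. By Chebyshev's inequality, this has probability at most $4/\mu_e\le8/(qF_e)$. The deficit is at most $q^2F_e$, so its expectation is at most $8q$.

Fill the deficits with one-edge lines. Since $T\ge s\ge m$, the sum $\sum_e(c_{\rm fix}+c_e)$ is at most the original value of $\operatorname{cost}_0$. In expectation, $\operatorname{cost}_0$ therefore grows by a factor of at most
$$(1+q^2)(1+q)+8q\le1+10q.$$
Some outcome meets this bound, and every outcome has size at most $7s/8+m\le0.9s$. ∎

*Proof of Theorem 14.* Lemma 9 gives the upper bound $O(m\log m)$. For $\varepsilon>0$, let $k_0=9+\lceil\log(1/\varepsilon)\rceil$. Start with an optimal line concept. As long as its size $s$ satisfies $k:=\lfloor s/(36m)\rfloor\ge k_0$, apply Lemma 15. Feasibility is preserved since $f^{\max}\equiv\infty$, and the size decreases.

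The value of $k$ decreases strictly in each step, because $0.9s/(36m)<0.9(k+1)\le k$. So the cost grows by a total factor of at most
$$\prod_{k\ge k_0}(1+10\cdot2^{-k})\le\exp(20\cdot2^{-k_0})\le1+\varepsilon .$$
The final size is less than $36k_0m$.

For the lower bound, we replace $f^{\max}$ by edge costs, as in the lifting lemma of [13]. Obtain $J'_r$ from $J_r$ by setting $c\equiv2$ and $f^{\max}\equiv\infty$. If an edge has load above its lower bound, removing it from one trip saves 2 and adds at most one trip. So $J'_r$ and $J_r$ have the same optimal line concepts. All costs are integers, and
$$\mathrm{OPT}(J'_r)\le r2^{r-1}(1+2C2^r)\le C8^r.$$

Let $r$ be the largest integer with $C8^r\le\min\{m,1/(2\varepsilon)\}$. If $r<1$, then $m$ disjoint edges with $f^{\min}\equiv1$ suffice. Otherwise, take $q=\lfloor m/(C2^r)\rfloor$ disjoint copies of $J'_r$. An $\varepsilon$-optimal line concept exceeds the optimum by at most $q/2$, so it is optimal on at least $q/2$ copies. By Theorem 2, it has $\Omega(mr)$ lines. ∎

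## 7 Conclusion and outlook

Optimal line concepts have polynomial size, but they can be a logarithmic factor larger than the network. For $m/n\to\infty$ and $m\le\gamma n^2$, the counting bound $\frac12m\log n$ is attained asymptotically. In the worst case, and until $\Theta(m\log m)$ lines are reached, the number of lines grows linearly in $1/\varepsilon$ with upper frequency bounds and logarithmically without them.

Several questions remain open:

- Does Theorem 2 hold for planar graphs? Our construction gives no control over crossings.
- What is the leading constant of $n^2\log n$ for complete graphs? Lemma 9 bounds it by $1/4$, while Theorem 8 spends a constant fraction of the vertices on gadgets.
- Given a fractional solution, can a rounding as in Lemma 11 be computed in polynomial time, with $O(m)$ lines and $O(m)$ extra trips? The proof of the necklace splitting theorem is topological and does not provide such an algorithm.
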